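# Sign-Consistent Johnson-Lindenstrauss Compression: The Exact Asymptotic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of synaptic weights is *sign-consistent*: no column contains entries of both signs. Allen-Zhu, Gelashvili, Micali and Shavit showed that sparse sign-consistent matrices with $O(\varepsilon^{-2}\log^2(1/\delta))$ rows preserve the norm of a vector within $1\pm\varepsilon$ with probability $1-\delta$. They also gave a lower bound that is smaller by a logarithmic factor.

We determine the optimal number of rows, including its leading constant. For fixed $\varepsilon\le1/2$, input dimension $d\ge1/\delta$ and $\delta\to0$, it is
$$(1+o(1))\,\frac{(1-\varepsilon^2)^2}{2\varepsilon^2}\cdot\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}.$$
For $\ln^6(1/\delta)\le d\le\delta^{-o(1)}$, the constant drops to $(1-\varepsilon)^4/(8\varepsilon^2)$. The first formula extends to an asymptotically exact formula for subspaces of every dimension.

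## 1 Introduction

Many pathways in the brain pass the activity of a large population of neurons to a much smaller one. Ganguli and Sompolinsky [GS12] proposed that random synaptic connections do this while keeping similar patterns similar.

**JL Compression with Fixed Signs.** Mathematically, the proposal asks for a *Johnson-Lindenstrauss (JL) matrix* [JL84]. This is a random $m\times d$ matrix $A$ such that, for each $x\in\mathbb R^d$,
$$\Pr\big[(1-\varepsilon)\|x\|\le\|Ax\|\le(1+\varepsilon)\|x\|\big]\ge1-\delta .$$
Column $j$ lists the synapses of input neuron $j$. A neuron either excites all its targets or inhibits all of them, so $A$ must be sign-consistent. A neuron also has few targets, so the columns should be sparse.

### 1.1 Three Remaining Challenges

Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] met both constraints with $m=O(\varepsilon^{-2}\log^2(1/\delta))$ rows and $O(\varepsilon^{-1}\log(1/\delta))$ non-zero entries per column. Under mild conditions, they also proved
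$$m=\Omega\left(\frac{\varepsilon^{-2}\log(1/\delta)\,\min\{\log d,\log(1/\delta)\}}{\log(\varepsilon^{-2}\log(1/\delta))}\right).$$

**Exact Size.** Bounds on the order of $m$, even matching ones, cannot tell whether designed connections of unequal strengths need fewer output neurons than random connections of equal strength.

**Input Dimension.** The lower bound weakens as $d$ decreases, while the upper bound does not depend on $d$.

**Many Inputs.** One would like to preserve all linear combinations of $k$ patterns. Applying [AGMS14] to a net costs a number of rows quadratic in $k$.

### 1.2 Our Contributions

We address the following question.

*Up to a factor $1+o(1)$, how many rows does a sign-consistent JL matrix need?*

In this overview, $\varepsilon\le1/2$ is fixed and $\delta\to0$. The formal statements also let $\varepsilon$ tend to zero.

**Thm 1.** "A SMALLER DIMENSION, WITH AN EXPLICIT CONSTANT."

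*For every $d$ there is a sign-consistent JL matrix with*
$$m\le(1+o(1))\,\frac{(1-\varepsilon^2)^2}{2\varepsilon^2}\cdot\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}$$
*rows and $O(\varepsilon^{-1}\ln(1/\delta)/\ln\ln(1/\delta))$ non-zero entries per column.*

The matrix is that of [AGMS14], with different parameters and multiplied by a scalar.

**Thm 2.** "THE CONSTANT IS OPTIMAL."

*If $d\ge1/\delta$, every sign-consistent JL matrix has at least $1-o(1)$ times this many rows.*

The lower bound assumes nothing about sparsity, magnitudes or independence.

**Additional Results.** Both theorems are proved for $k$-dimensional subspaces, with matching constants for every $k$ when $d$ is large. For example, if $\delta\le1/10$ is fixed and $k\to\infty$, the optimum is
$$(1+o(1))\,\frac{(1-\varepsilon)^4}{16\varepsilon^2}\cdot\frac{k\ln k}{\ln\ln k}.$$

**Thm 3.** *For single vectors and $\ln^6(1/\delta)\le d\le\delta^{-o(1)}$, the optimum is*
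$$(1+o(1))\,\frac{(1-\varepsilon)^4}{8\varepsilon^2}\cdot\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}.$$

At $\varepsilon=0.1$, the constants in Theorems 1 and 3 are about $49.0$ and $8.2$.

### 1.3 In Sum

For large inputs, independent random connections of equal strength are asymptotically the best possible. A small input dimension saves a factor $4(1+\varepsilon)^2/(1-\varepsilon)^2$, and no more.

We leave open the constant in the transition $\delta=d^{-a}$ with $a>1$ fixed. In the notation of Section 3, we place it between $2\Gamma(1/a)$ and $2\Gamma(1)$. Our results are asymptotic, and we do not estimate the $o(1)$ terms.

## 2 Related Mathematical Work

Jagadeesan [Jag19] simplified the analysis of [AGMS14]. For $e\le B\le1/\delta$, she obtained sparsity $O(\varepsilon^{-1}\log_B(1/\delta))$ with $O(B\varepsilon^{-2}\log_B^2(1/\delta))$ rows. Skorski [Sko20] states the explicit bound $\lceil512\varepsilon^{-2}\log^2(2/\delta)\rceil$. Neither lowers the order of $m$. Without sign constraints, the optimal constant was found by Burr, Gao and Knoll [BGK18].

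Our upper bound builds on Heidary's analysis of sparse subspace embeddings with independently signed entries [Hei26]. From that work we take the coupling to independent entries, the representation of those entries as operators, and the additive estimate in the last part of Lemma A.1. To reach the exact constant we add three things. We distinguish empty from occupied rows and columns, we track a separate combinatorial potential for each end of the spectrum, and we absorb the column signs into a change of norm.

Our lower bound follows [AGMS14] in passing from $\ell_1$ norms of columns to the dimension. Grouping columns by their largest entries is due to Nelson and Nguyễn [NN13], as is the use of balls and bins on random coordinate subspaces [NN14]. Høgsgaard et al. [HKLNS23] add up columns that share rows. They also exploit small $d$ by treating the largest input coordinates separately, as we do for Theorem 3.

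## 3 A Simple Illustration and the General Formula

A random matrix is a *$(k,\varepsilon,\delta)$-embedding* if, for every subspace $E$ of dimension at most $k$, with probability at least $1-\delta$ it preserves all norms in $E$ within $1\pm\varepsilon$. JL matrices are the case $k=1$.

Throughout, $0<\varepsilon\le1/2$, $0<\delta\le1/10$ and $k\le d$. Define $K$ by $\Pr[\chi_k^2>K]=\delta$, and put
$$\alpha=(1-\varepsilon)^2,\qquad\beta=(1+\varepsilon)^2,\qquad P=\ln(k/\delta),$$
$$\Lambda=\min\{\ln(P/\varepsilon),\ \ln K,\ P^{1/3}\},\qquad L=\frac P\Lambda,\qquad\theta=\frac{\Lambda}{\ln K}.$$

All limits are taken as $P\to\infty$. In the proofs, $\gamma>0$ is a small constant and $P$ is large in terms of $\gamma$. At the end we let $\gamma\to0$ slowly. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, while those in $\lesssim$ and $\gtrsim$ may depend on $\gamma$.

Standard chi-square estimates give $K=\Theta(k+\ln(1/\delta))$, and $K\ge\max\{k,P\}$ for large $P$. Hence $\Lambda\to\infty$. Rescaling the chi-square density gives, for $u\ge k$,
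$$\Pr[\chi_k^2>(1+\gamma)u]\le e^{-(\gamma-\ln(1+\gamma))u/2}\,\Pr[\chi_k^2>u].\tag{3.1}$$

Call $\varepsilon$ *moderate* if $\varepsilon=K^{-o(1)}$ and $\ln(P/\varepsilon)\le P^{1/3}$. Then $\Lambda\sim\ln(P/\varepsilon)$. Every fixed $\varepsilon$ is moderate. For moderate $\varepsilon$:

- if $k=1$, then $K\sim2P$, $L\sim P/\ln P$ and $\theta\to1$;
- if $\delta$ is fixed, then $K\sim k$ and $\theta\to0$.

**Where the Constant Comes From.** This paragraph is motivation only. Suppose each column has squared norm $c$ and $s$ equal non-zero entries. Three events occur with probability roughly $\delta$.

- Some $L$ columns meet in one row. This stretches a squared norm to $c(1+L/s)$.
- Two columns meet in $\theta L$ rows. This shrinks a squared norm to $c(1-\theta L/s)$.
- The column signs correlate with an input. This stretches a squared norm to $c(1+Ks/m)$.

Keeping all three values in $[\alpha,\beta]$ requires $m\ge\Gamma(\theta)KL$, where
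$$\Gamma(\theta)\stackrel{\rm def}{=}\inf_{\alpha<c<\beta}\frac{c^2}{\beta-c}\max\Big\{\frac1{\beta-c},\frac\theta{c-\alpha}\Big\}=\frac1{(\beta-\alpha)^2}\begin{cases}(\alpha+\theta\beta)^2&\theta\le\alpha/\beta,\\4\theta\alpha\beta&\theta\ge\alpha/\beta.\end{cases}\tag{3.2}$$

To check the closed form, note that the two branches cross at $c_0=(\alpha+\theta\beta)/(1+\theta)$. The first branch is increasing, and the second decreases up to its minimum at $c_1=2\alpha\beta/(\alpha+\beta)$. The minimizer is therefore $c=\min\{c_0,c_1\}$, and it satisfies $2\varepsilon\le\beta-c\le4\varepsilon$.

For bounded $\theta$ we have $\Gamma=\Theta(\varepsilon^{-2})$. Changing $\theta$ by $O(\gamma)$, or $\alpha$ and $\beta$ by $O(\gamma\varepsilon)$, changes $\Gamma$ by a factor $1+O(\gamma)$. The formulas of Section 1.2 come from
$$\Gamma(1)=\frac{(1-\varepsilon^2)^2}{4\varepsilon^2},\qquad\Gamma(0)=\frac{(1-\varepsilon)^4}{16\varepsilon^2}.$$

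## 4 Proof of Theorem 1

Let $\mathcal A^{m,d,s}$ be the distribution of [AGMS14]. Column $j$ is $\sigma_j\mathbf 1_{I_j}/\sqrt s$, where the signs $\sigma_j$ and the $s$-subsets $I_j\subseteq[m]$ are uniform and independent.

**Theorem 1.** *For large $P$ there are $c>0$, $s=\Theta(L/\varepsilon)$ and $m\le(1+o(1))\Gamma(\theta)KL$ such that $\sqrt c\,A$, with $A\sim\mathcal A^{m,d,s}$, is a $(k,\varepsilon,\delta)$-embedding. The $o(1)$ is uniform in $\varepsilon$, $k$ and $d$.*

Our parameters will satisfy
$$s=\Theta(L/\varepsilon),\qquad\rho\stackrel{\rm def}{=}s/m=\Theta(\varepsilon/K).\tag{4.1}$$
For $V\in\mathbb R^{d\times k}$ with rows $v_j$, put
$$\zeta_j=\mathbf 1_{I_j}-\rho\mathbf 1,\qquad Z(V)=\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle\,v_iv_j^\top.$$
Let the columns of $U$ be a basis of a $k$-dimensional subspace $E$, and let $V=\operatorname{diag}(\sigma)U$. Since $|I_i\cap I_j|=\langle\zeta_i,\zeta_j\rangle+s\rho$, every unit vector $x=Uy$ satisfies
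$$\|Ax\|^2=1-\rho+\rho\langle\sigma,x\rangle^2+y^\top Z(V)y/s.\tag{4.2}$$

Let $n_0=\lceil P/\sqrt\Lambda\rceil$, so that $L=o(n_0)$ and $n_0=o(P)$. A subscript $T$ restricts to the coordinates, or rows, in $T$. Appendix A proves the following three lemmas under (4.1).

**Lemma 4.1.** *With probability at least $1-\delta/4$, all unit vectors $x\in E$ and all sets with $|T|\le n_0$ satisfy $\langle\sigma,x\rangle^2\le K(1+4\gamma-\|x_T\|^2)$.*

**Lemma 4.2.** *Fix $V$ with $\|V\|^2\le1/\gamma$, and with $\|V_T\|\le1$ whenever $|T|\le n_0$. Then $\|Z(V)\|\le(1+O(\gamma))L$ with probability at least $1-\delta/4$.*

**Lemma 4.3.** *Fix $V$ with $\|V\|\le1$. Then $\lambda_{\min}(Z(V))\ge-(\theta+O(\gamma))L$ with probability at least $1-\delta/4$.*

**Proof of Theorem 1.** Adding separate bounds for the last two terms of (4.2) would lose a constant factor, so we change the norm on $E$. Fix $\sigma$ satisfying Lemma 4.1, and define
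$$q(x)=(1+5\gamma)\|x\|^2-\langle\sigma,x\rangle^2/K.$$
Then $q(x)\ge\gamma\|x\|^2+\|x_T\|^2$ for $x\in E$ and $|T|\le n_0$. So Lemma 4.2 applies when $U$ is a $q$-orthonormal basis. For unit $x\in E$ it gives
$$\|Ax\|^2-1\le\rho K\cdot\frac{\langle\sigma,x\rangle^2}K+(1+O(\gamma))\frac Ls\cdot q(x).$$
The non-negative weights $\langle\sigma,x\rangle^2/K$ and $q(x)$ add up to $1+5\gamma$.

Next apply Lemma 4.3 with $U$ orthonormal, and note that $\rho=o(L/s)$. For an absolute constant $C$, with probability at least $1-3\delta/4$, all unit $x\in E$ satisfy
$$1-(\theta+C\gamma)\frac Ls\le\|Ax\|^2\le1+(1+C\gamma)\max\Big\{\frac Ls,\rho K\Big\}.\tag{4.3}$$

Let $c$ be the minimizer for $\Gamma(\theta+C\gamma)$, and take
$$s=\Big\lceil(1+C\gamma)\,cL\max\Big\{\frac1{\beta-c},\frac{\theta+C\gamma}{c-\alpha}\Big\}\Big\rceil,\qquad m=\Big\lceil\frac{(1+C\gamma)\,csK}{\beta-c}\Big\rceil.$$
Then (4.1) holds, and (4.3) gives $\alpha\le c\|Ax\|^2\le\beta$. Finally, $m\le(1+O(\gamma))\Gamma(\theta)KL$ by (3.2). ∎

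## 5 Proof of Theorem 2

**Theorem 2.** *Let $\varepsilon$ be moderate, let $d\ge K^5$, and put $\vartheta=\theta\min\{1,(\ln d)/P\}$. Every sign-consistent $(k,\varepsilon,\delta)$-embedding has*
$$m\ge(1-o(1))\,\Gamma(\vartheta)KL.$$

If also $d\ge1/\delta$, then $\vartheta\ge\theta-\theta(\ln k)/P\ge\theta-1/L$. In that case Theorems 1 and 2 match.

If $\vartheta<\gamma$, we replace $\vartheta$ by $0$, which costs a factor $1-O(\gamma)$. We may assume $m\le\Gamma(\vartheta)KL$ and, after adding zero rows, $m\ge L$.

Let $j_1,j_2,\dots$ be independent uniform elements of $[d]$. We test a matrix on three kinds of random subspace. It *fails* if it distorts some norm in the subspace by more than $1\pm\varepsilon$.

- **(T1)** The span of $e_{j_1},\dots,e_{j_k}$.
- **(T2)** For each $2\le\ell\le P$, the span of $\pm e_{j_1}\pm\dots\pm e_{j_\ell}$, with independent uniform signs.
- **(T3)** A uniformly random $k$-dimensional subspace $F\subseteq\mathbb R^N$, placed on the coordinates $j_1,\dots,j_N$. If an index repeats, use $\{0\}$. Here $N=k$ if $K\le(1+\gamma)k$, and $N=\lceil K^2\rceil$ otherwise.

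By Markov's inequality, some fixed sign-consistent matrix fails each of (T1) and (T3) with probability at most $3\delta$, and has failure probabilities in (T2) that sum to at most $3P\delta$. The tests are invariant under sign changes of coordinates. We may therefore assume that its columns $a_1,\dots,a_d$ are non-negative.

Put $c_j=\|a_j\|^2$, and call column $j$ *good* if $c_j\in[\alpha,\beta]$. By (T1), the columns $j_1,\dots,j_k$ are all good with probability at least $1-3\delta$. In particular, at least a $1-3\delta\ge0.7$ fraction of the columns are good.

### 5.1 A Sharp $\ell_1$ Lower Bound for the Columns

Put $\alpha'=\alpha-\gamma\varepsilon$ and $\beta'=\beta+\gamma\varepsilon$. The *mass* of a set of entries is the sum of their squares.

**Lemma 5.1.** *In all but $\gamma d$ good columns $a_j$, the entries whose squares exceed $(\beta'-c_j)/((1-2\gamma)L)$ have mass at most $\gamma$.*

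*Proof.* Suppose not. Split $[\alpha,\beta]$ into intervals of length at most $\gamma\varepsilon$, and split the squared entries into $\lesssim\Lambda$ dyadic ranges. By the pigeonhole principle there are $c\in[\alpha,\beta]$, a number $\tau$ and a set $J$ of $\gtrsim d/\Lambda$ columns such that:

- $\tau\ge\Delta/((1-2\gamma)L)$, where $\Delta=\max\{\beta-c,\gamma\varepsilon\}$;
- each column in $J$ has $c_j\ge c$, and has at least $h$ *heavy* entries, meaning entries of square at least $\tau$. Here $h\gtrsim1/(\tau\Lambda)$ is a positive integer.

Let $\ell=\lfloor\Delta/\tau\rfloor+2\le(1-2\gamma)L+2$. If $\ell$ distinct columns in $J$ are heavy in a common row, their sum has squared norm at least $\ell(c+(\ell-1)\tau)>\ell\beta$. We show that the tests find such columns too often.

Let $B=\max\{\lceil m/h\rceil,k\}\le K^{2+o(1)}$. A random choice shows that some set of at most $B$ rows contains a heavy entry of at least half the columns in $J$. Assign each such column to one of these rows in which it is heavy. Cut each class into *bins* of exactly $u=\lfloor|J|/(4B)\rfloor$ columns, and discard the remainders. At least $B$ bins remain.

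Since $d\ge K^5$, we have $u\ge2\ell$. The probability $w=u/d$ of a bin satisfies $1/(B\Lambda)\lesssim w\le1/(4k)$.

If $\ell\ge3$, then $\ell\le12\varepsilon/\tau$, so $\ell B\lesssim\varepsilon m\Lambda+\ell k\lesssim KP/\varepsilon$. If $\ell=2$, then $\ell B\lesssim KP/\varepsilon^2$. Since $\ln(P/\varepsilon)\sim\Lambda$, both cases give
$$(Kw/\ell)^\ell\ge e^{-(1-2\gamma+o(1))P}.\tag{5.1}$$

*Case $k<P$.* Here $K=O(P)$ and $\ell=o(P)$, so $(K/\ell)^\ell=e^{o(P)}$. Test (T2) picks $\ell$ distinct columns of the first bin, all with positive signs, with probability at least $(w/4)^\ell\ge e^{-(1-\gamma)P}$. This exceeds $3P\delta$, because $\delta\le Pe^{-P}$.

*Case $k\ge P$.* Here $K=O(k)$. In (T1), a given bin receives at least $\ell$ distinct indices with probability at least
$$\binom k\ell(w/2)^\ell(1-w)^k\ge e^{-(1-\gamma)P},$$
by (5.1). The occupancy numbers of independently thrown balls are negatively associated [DR98]. So the probability that no bin receives $\ell$ distinct indices is at most the product of the corresponding probabilities for single bins. This is at most
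$$\exp(-ke^{-(1-\gamma)P})=\exp(-\delta e^{\gamma P})\le e^{-4\delta}<1-3\delta.$$
Both cases contradict the choice of the matrix. □

**Lemma 5.2.** *Suppose $\vartheta\ge\gamma$, and let $r=\lfloor(1-2\gamma)\vartheta L\rfloor$. All but $\gamma d$ good columns have mass at least $\alpha'$ outside their $r$ largest entries.*

*Proof.* Here $\ln k\le\ln K\le\Lambda/\gamma$, so $\ln(1/\delta)\sim P$. The *type* of a good column records the positions of its $r$ largest entries, and the point nearest to those entries in a $\sqrt{\gamma\varepsilon/2}$-net of the ball of radius $3/2$ in $\mathbb R^r$. Since $m/r\lesssim K/\varepsilon^2$ and $\varepsilon=K^{-o(1)}$, the number of types is
$$Q\le K^{(1+o(1))r}\le\min\{1/\delta,d\}^{1-\gamma}.$$

Take two exceptional columns of the same type. Their entries outside the common $r$ positions are non-negative, so
$$\|a_i-a_j\|^2<2\gamma\varepsilon+2\alpha'=2\alpha.$$
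If there are $\gamma d$ exceptional columns, there are at least $(\gamma d)^2/(2Q)$ such ordered pairs of distinct columns. Then (T2) with $\ell=2$ fails with probability at least $\gamma^2/(4Q)>3P\delta$, a contradiction. □

Call a good column *typical* if it is exceptional in neither lemma. For a typical column, Lemma 5.1 gives
$$\|a_j\|_1\ge(c_j-\gamma)\sqrt{(1-2\gamma)L/(\beta'-c_j)}.$$
If $\vartheta>0$, let $t$ be its $r$-th largest entry. Lemma 5.2 gives $0<rt^2\le c_j-\alpha'$ and $\|a_j\|_1\ge rt+\alpha'/t$. Minimizing over $t$ yields $\|a_j\|_1\ge\sqrt r\,\psi(c_j)$, where
$$\psi(c)=\begin{cases}c/\sqrt{c-\alpha'}&\alpha'<c\le2\alpha',\\2\sqrt{\alpha'}&c\ge2\alpha'.\end{cases}$$
So every typical column satisfies
$$\|a_j\|_1\ge(1-O(\gamma))\sqrt L\,g(c_j),\qquad g(c)=\max\Big\{\frac c{\sqrt{\beta'-c}},\ \sqrt\vartheta\,\psi(c)\Big\}.\tag{5.2}$$
Both functions inside the maximum are convex, so $g$ is convex.

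### 5.2 From Columns to Dimension

Let $\bar a$ and $\bar c$ be the averages of $a_j$ and $c_j$ over the good columns, and let $\mu=\|\bar a\|^2$.

**Lemma 5.3.** $K\mu\le\beta-\bar c+20\gamma\varepsilon$.

*Proof.* Suppose not. In (T3), let $\Pi_F$ be the orthogonal projection onto $F$, and put $W=\|\Pi_F\mathbf 1\|$. Fix $F$ with $W^2\ge(1-2\gamma)K$. The unit vector $z=\Pi_F\mathbf 1/W$ lies in $F$ and has $\sum_iz_i=W$.

Condition on all $N$ sampled columns being good, and let $Y=\|\sum_iz_ia_{j_i}\|^2$. Then
$$\mathbb EY=\bar c+(W^2-1)\mu\ge\bar c+(1-4\gamma)K\mu+\gamma W^2\mu\ge\beta+G,$$
where $G=\gamma W^2\mu\gtrsim\varepsilon$.

Write $\tilde a_i=a_{j_i}-\bar a$. Up to an additive constant, $Y$ equals
$$\sum_iz_i^2c_{j_i}+2\sum_iz_i(W-z_i)\langle\tilde a_i,\bar a\rangle+\sum_{i\ne i'}z_iz_{i'}\langle\tilde a_i,\tilde a_{i'}\rangle.$$
The variables $\langle a_{j_1},\bar a\rangle\in[0,\sqrt{\beta\mu}]$ and $\langle a_{j_1},a_{j_2}\rangle\in[0,\beta]$ both have mean $\mu$. Hence the three sums have variances $O(\varepsilon^2\sum z_i^4)$, $O(W^2\mu^{3/2})$ and $O(\mu)$. Since $W^4\mu\gtrsim K\varepsilon\to\infty$,
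$$\operatorname{Var}Y/G^2\lesssim\sum_iz_i^4+o(1).$$
Cantelli's inequality gives $\Pr[Y>\beta]\ge(1+\operatorname{Var}Y/G^2)^{-1}$. If $Y>\beta$ and no index repeats, the matrix fails (T3). A repeat has probability at most $N^2/d=o(1)$.

*Case $K\le(1+\gamma)k$.* Here $F=\mathbb R^k$, $W^2=k$ and $\sum z_i^4=1/k=o(1)$. So (T3) fails with probability at least $0.7-o(1)>3\delta$.

*Case $K>(1+\gamma)k$.* By (3.1), $\Pr[\chi_k^2>K/(1+\gamma)]\ge\delta e^{\eta K}$, where $\eta>0$ depends only on $\gamma$. In particular $\delta\le e^{-\eta K}$, so all $N$ columns are good with probability at least $1-3\delta N=1-o(1)$.

The variable $W^2$ has the law of $N\chi_k^2/(\chi_k^2+\chi_{N-k}^2)$, with independent chi-squares. Also $\chi_{N-k}^2\le(1+\gamma/2)N$ with probability $1-o(1)$. Hence $W^2\ge(1-2\gamma)K$ with probability at least $\delta e^{\eta K}/2$. So (T3) fails with probability $\gtrsim\delta e^{\eta K}$, which again exceeds $3\delta$. □

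**Proof of Theorem 2.** At least a $1-3\gamma$ fraction of the good columns are typical. Their average squared norm $\tilde c$ is therefore within $12\gamma\varepsilon$ of $\bar c$. Non-negativity, (5.2) and Jensen's inequality give
$$\|\bar a\|_1\ge(1-O(\gamma))\sqrt L\,g(\tilde c).$$
With $\beta''=\beta+32\gamma\varepsilon$, Cauchy-Schwarz and Lemma 5.3 give
$$m\ge\frac{\|\bar a\|_1^2}{\mu}\ge(1-O(\gamma))\,KL\,\frac{g(\tilde c)^2}{\beta''-\tilde c}.$$
The function $g(c)^2/(\beta''-c)$ is increasing for $c\ge2\alpha'$. For $c\le2\alpha'$ it is at least the expression minimized in (3.2), with $(\alpha',\beta'',\vartheta)$ in place of $(\alpha,\beta,\theta)$. So it is always at least $(1-O(\gamma))\Gamma(\vartheta)$. ∎

## 6 Tight Bounds for Small Input Dimension

When $d$ is small, one can forbid all pairs of columns with a large overlap. This removes the second event of Section 3.

**Theorem 3.** *Let $k=1$, let $\varepsilon$ be moderate, and let $K^5\le d\le\delta^{-o(1)}$. The least number of rows of a sign-consistent JL matrix is $(1+o(1))\Gamma(0)KL$. It is attained with $O(L/\varepsilon)$ non-zero entries per column.*

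The lower bound is Theorem 2. Appendix B proves the upper bound.

# Appendix

## A Proofs of the Lemmas for Theorem 1

### A.1 Proof of Lemma 4.1

We use two published results.

- *Pinelis's inequality* [Pin94]. If $\Pi$ is an orthogonal projection of rank at most $k$, then $\Pr[\|\Pi\sigma\|^2\ge u]\le5\Pr[\chi_k^2\ge u]$ for all $u\ge0$.
- *Sudakov's inequality* (see [Ver18]). Let $g$ be a standard Gaussian vector. A set $\mathcal Z$ with $\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle\le w$ contains a $\gamma$-net of size $\exp(O(w^2/\gamma^2))$.

Let $\mathcal Z=\{\Pi_Ez:\|z\|\le1,\ |\operatorname{supp}z|\le n_0\}$, and let $y=\Pi_Eg$. The variances of the $y_i$ are at most $1$ and sum to $k$, so $\mathbb E\sum y_i^4\le3k$. For $|T|\le n_0$ we have $\|y_T\|^4\le n_0\sum y_i^4$. Thus we may take $w=(3n_0k)^{1/4}=o(\sqrt K)$, and the net has $e^{o(K)}$ points.

For each net point $\Pi_Ez'$, let $T'=\operatorname{supp}z'$. Apply Pinelis's inequality to the subspace $\{x-x_{T'}:x\in E\}$, with $u=(1+\gamma)K$. By (3.1) and a union bound, with probability at least $1-\delta/4$, all these $T'$ and all unit $x\in E$ satisfy
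$$|\langle\sigma,x\rangle|\le\sqrt{n_0}+\sqrt{(1+\gamma)K(1-\|x_{T'}\|^2)}.$$
Given $x$ and $T$, take a net point within $\gamma$ of $\Pi_Ex_T/\|x_T\|$, or any net point if $x_T=0$. Then $\|x_{T'}\|\ge\|x_T\|-\gamma$, so $\|x_{T'}\|^2\ge\|x_T\|^2-2\gamma$. Squaring the last display and using $n_0=o(K)$ proves the lemma. □

### A.2 An Operator Model

**Independent Entries.** Let $\eta_j\in\{0,1\}^m$ have independent Bernoulli($\rho$) entries, independently over $j$, and put $\xi_j=\eta_j-\rho\mathbf 1$. Obtain $I_j$ from the support of $\eta_j$ by adding or deleting uniformly random elements until its size is $s$. Then $I_j$ is uniform and independent of $\|\eta_j\|_1$.

The vector $\mathbb E[\xi_j\mid I_j]$ is constant on $I_j$, is constant off $I_j$, and sums to zero. So it equals $\kappa\zeta_j$, where
$$\kappa(1-\rho)=\mathbb E\min\{1,\|\eta_j\|_1/s\}-\rho.$$
As $s\to\infty$ and $\rho\to0$, we have $\kappa=1-o(1)$. Define
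$$X=X(V)=\sum_{r=1}^m\sum_{i\ne j}\xi_{ri}\xi_{rj}\,v_iv_j^\top.$$
Then $\mathbb E[X\mid I_1,\dots,I_d]=\kappa^2Z(V)$. For every convex function $\Phi$ on symmetric matrices,
$$\mathbb E\,\Phi(\kappa^2Z(V))\le\mathbb E\,\Phi(X).\tag{A.1}$$

**Five Operators.** A *site* is a pair $(r,j)\in[m]\times[d]$. For a set $S$ of sites, let $S_r=\{j:(r,j)\in S\}$. Put $b=\sqrt{\rho(1-\rho)}$. The functions $|S\rangle=\prod_{u\in S}(\xi_u/b)$ form an orthonormal basis of $L^2$.

Since $\xi_u^2=b^2+(1-2\rho)\xi_u$, multiplication by $\xi_u$, for $u=(r,j)$, is the sum of the following operators. Each sends $|S\rangle$ to zero unless its condition holds.

- $\mathsf c^0_u|S\rangle=b|S\cup\{u\}\rangle$ if row $r$ of $S$ is empty.
- $\mathsf c^1_u|S\rangle=b|S\cup\{u\}\rangle$ if $u\notin S$ and row $r$ is not empty.
- $\mathsf a^0_u|S\rangle=b|S\setminus\{u\}\rangle$ if $u$ is the only site of $S$ in column $j$.
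- $\mathsf a^1_u|S\rangle=b|S\setminus\{u\}\rangle$ if $u$ is one of several sites of $S$ in column $j$.
- $\mathsf n_u|S\rangle=(1-2\rho)|S\rangle$ if $u\in S$.

View $X$ as a multiplication operator on $\mathbb R^k$-valued functions $f=\sum_Sf_S|S\rangle$, and write $f^j=\langle v_j,f\rangle$. Then $X=\sum_{\mathsf p,\mathsf q}X_{\mathsf{pq}}$, summed over pairs of the five types, where
$$\langle g,X_{\mathsf{pq}}f\rangle=\sum_r\sum_{i\ne j}\langle\mathsf p_{ri}g^i,\mathsf q_{rj}f^j\rangle.\tag{A.2}$$
Thus $X_{\mathsf{pq}}$ applies $\mathsf q_{rj}$ and then the adjoint $\mathsf p_{ri}^*$. The *degree* of $f$ is the largest $|S|$ with $f_S\ne0$.

**Lemma A.1.** *If $f$ and $g$ have degree at most $n$, then*
$$|\langle g,X_{\mathsf{pq}}f\rangle|\le2\,\omega_{\mathsf p}\omega_{\mathsf q}\|V\|^2\|f\|\|g\|,$$
*where*
$$\omega_{\mathsf c^0}^2=s,\qquad\omega_{\mathsf c^1}^2=\omega_{\mathsf a^1}^2=2\rho n,\qquad\omega_{\mathsf a^0}^2=6\rho(k+n),\qquad\omega_{\mathsf n}^2=n.$$
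*Moreover, $X_{\mathsf{pq}}=0$ if one type is $\mathsf c^0$ and the other is $\mathsf c^0$, $\mathsf c^1$ or $\mathsf n$.*

*Proof.* Basis vectors in the range of $\mathsf c^0_{ri}$ have $S_r=\{i\}$. Those in the range of $\mathsf c^0_{rj}$, $\mathsf c^1_{rj}$ or $\mathsf n_{rj}$ have $j\in S_r$. This proves the last claim.

For the bound, assume $\|V\|=\|f\|=1$, so that $\sum_j(f_S^j)^2\le\|f_S\|^2$. Add and subtract the terms $i=j$ in (A.2). By Cauchy-Schwarz, it suffices to bound both
$$J_{\mathsf p}=\sum_{r,j}\|\mathsf p_{rj}f^j\|^2\qquad\text{and}\qquad H_{\mathsf p}=\sum_r\Big\|\sum_j\mathsf p_{rj}f^j\Big\|^2$$
by $\omega_{\mathsf p}^2$. For fixed $S$ and $j$, the number of rows with $\mathsf p_{rj}|S\rangle\ne0$ is at most $m$ for $\mathsf c^0$, and at most $n$ for the other types. This bounds $J_{\mathsf p}$.

*Types $\mathsf c^0,\mathsf c^1,\mathsf n$.* The coefficient of $|S'\rangle$ in $\sum_j\mathsf p_{rj}f^j$ has at most $|S'_r|$ summands. Cauchy-Schwarz gives $H_{\mathsf c^0}\le\rho m=s$ and
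$$H_{\mathsf c^1}\le\rho\sum_S\sum_{r:S_r\ne\emptyset}(|S_r|+1)\|f_S\|^2\le2\rho n,\qquad H_{\mathsf n}\le\sum_{S,r}|S_r|\,\|f_S\|^2\le n.$$

*Type $\mathsf a^1$.* Let $d_j(S)$ count the sites of $S$ in column $j$. The coefficient of $|S'\rangle$ is $b\sum_jf^j_{S'\cup\{(r,j)\}}$, over those $j\notin S'_r$ with $d_j(S')\ge1$. Apply Cauchy-Schwarz with the weights $d_j(S')+1$, whose sum is at most $2n$. Each pair $(S,j)$ arises from at most $d_j(S)=d_j(S')+1$ pairs $(S',r)$. Hence $H_{\mathsf a^1}\le2\rho n$.

*Type $\mathsf a^0$.* Put $\mathsf a=\mathsf a^0+\mathsf a^1$, $g_r=\sum_j\mathsf a_{rj}f^j$ and $F=\sum_{r,j}(\mathsf a_{rj}^*g_r)v_j$. Then $H_{\mathsf a}=\sum_r\|g_r\|^2=\langle F,f\rangle\le\|F\|$.

Expand $\|F\|^2$. The terms with equal sites contribute at most $\rho kH_{\mathsf a}$, since $\sum_j\|v_j\|^2\le k$. For distinct sites, $\mathsf a_u$ commutes with $\mathsf a_{u'}^*$. So, with $F_{rr'}=\sum_j(\mathsf a_{rj}g_{r'})v_j$, the other terms sum to
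$$\sum_{(r,j)\ne(r',j')}\langle v_j,v_{j'}\rangle\langle\mathsf a_{r'j'}g_r,\mathsf a_{rj}g_{r'}\rangle\le\sum_{r,r'}\langle F_{r'r},F_{rr'}\rangle\le\sum_{r,r',j}\|\mathsf a_{rj}g_{r'}\|^2\le\rho nH_{\mathsf a}.$$
The first inequality adds non-negative terms, and the second uses Cauchy-Schwarz and $\|V\|=1$. Thus $H_{\mathsf a}\le\rho(k+n)$, and $H_{\mathsf a^0}\le2H_{\mathsf a}+2H_{\mathsf a^1}\le6\rho(k+n)$. □

**Two Potentials.** The operator $D=X_{\mathsf{nn}}$ is block diagonal. Its block at $S$ is $D_S=(1-2\rho)^2V^\top G_SV$, where
$$x^\top G_Sx=\sum_r\Big[\Big(\sum_{j\in S_r}x_j\Big)^2-\sum_{j\in S_r}x_j^2\Big].\tag{A.3}$$
Let $\operatorname{ex}(S)=\sum_r\max\{|S_r|-1,0\}$, and define:

- $\nu(S)$ as the minimum of $\operatorname{ex}(S\setminus M)$ over sets $M\subseteq S$ with at most one site in each column;
- $\phi(S)$ as the same minimum, where $M$ must also have at most one site in each row.

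Deleting a site increases neither potential, and inserting one increases each by at most $1$. Three kinds of insertion cost nothing.

(i) Inserting a site into an empty row increases neither potential.

(ii) Inserting a site into an empty column does not increase $\nu$, since the site can join $M$.

(iii) Inserting $(r,j)$ into an empty row, and then $(r,i)$ into an empty column, does not increase $\phi$, since $(r,i)$ can join $M$.

### A.3 Proof of Lemma 4.2

Let $t=\lceil P/2\rceil$. Regarding the basis vectors $e_a\in\mathbb R^k$ as constant functions, we have $\mathbb E\operatorname{tr}X^{2t}=\sum_a\|X^te_a\|^2$. All vectors below have degree at most $2t$, and operator norms are taken on that space.

*The diagonal part.* Let $\phi(S)\le j$, and let $M$ attain $\phi(S)$. For unit $x$,
$$|x^\top(G_S-G_{S\setminus M})x|\le2\sum_{(r,i)\in M}|x_i|\sqrt{|S_r|}\le2\sqrt{|S|}.$$
A non-empty row $T$ of $S\setminus M$ has $|T|\le j+1$. It contributes at most $(|T|-1)\|V_T\|^2$ to $\|V^\top G_{S\setminus M}V\|$. Since $\sqrt P=o(L)$, we get
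$$\|D_S\|\le h(j)+o(L),\qquad h(j)=\begin{cases}j&j<n_0,\\j/\gamma&j\ge n_0.\end{cases}$$

*The other parts.* Give $X_{\mathsf{pq}}$ the weight $\mathbf 1[\mathsf p\in\{\mathsf a^0,\mathsf a^1\}]+\mathbf 1[\mathsf q=\mathsf c^1]$, except that $X_{\mathsf a^0\mathsf c^0}$ has weight $0$. By (i) and (iii), each term raises $\phi$ by at most its weight. Group the terms other than $D$ by weight, so that $X=D+R_0+R_1+R_2$.

By (4.1), the types $\mathsf a^0,\mathsf a^1,\mathsf c^1$ have $\omega\lesssim\sqrt\varepsilon\le\sqrt P\,e^{-\Lambda/2}$. Every non-zero term other than $D$ involves one of them. Also $\omega_{\mathsf n}\lesssim\sqrt P$ and $\omega_{\mathsf c^0}\lesssim\sqrt{P/\varepsilon}$. The only non-zero term of positive weight involving $\mathsf c^0$ is $X_{\mathsf a^1\mathsf c^0}$, whose norm is $\lesssim P/\sqrt K\le Pe^{-\Lambda/2}$. Therefore
$$\|R_0\|\lesssim\sqrt P,\qquad\|R_1\|\lesssim Pe^{-\Lambda/2},\qquad\|R_2\|\lesssim Pe^{-\Lambda}.$$
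With $z=e^{(1-\gamma)\Lambda/2}$, this gives $\|R_0\|+z\|R_1\|+z^2\|R_2\|=o(L)$.

*Summation.* Expand $X^te_a$ into words in the letters $D+R_0$, $R_1$ and $R_2$. A word of total weight $j$ visits only sets with $\phi\le j$. Hence
$$\|X^te_a\|\le\sum_{j=0}^{2t}z^{-j}\big(h(j)+o(L)+z\|R_1\|+z^2\|R_2\|\big)^t\le\sum_{j=0}^{2t}z^{-j}\big(h(j)+\gamma L\big)^t.$$
Let $L_1=t/\ln z$, so that $L\le L_1\le(1+O(\gamma))L$. We have
$$h(j)/L_1+\gamma\le\exp(j/L_1+\gamma-1).$$
For $j<n_0$ this is the inequality $y\le e^{y-1}$. For $j\ge n_0$ it holds because $n_0/L_1\to\infty$. So each summand is at most $L_1^te^{-(1-\gamma)t}$. By (A.1) and Markov's inequality,
$$\Pr\big[\kappa^2\|Z(V)\|\ge e^{2\gamma}L_1\big]\le k(2t+1)^2e^{-(1+\gamma)P}\le\delta/4.\qquad\square$$

### A.4 Proof of Lemma 4.3

Let $M$ attain $\nu(S)$, and let $x$ be a unit vector. At most $\nu(S)$ rows have two or more sites outside $M$, and each contributes at least $-1$ to (A.3). Any other row $r$ contributes at least $-3\sum_{j:(r,j)\in M}|x_j|$. The sites of $M$ lie in distinct columns, so
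$$\lambda_{\min}(D_S)\ge-\nu(S)-3\sqrt{|S|}.\tag{A.4}$$

Put $2\lambda=(1-\gamma)\min\{\ln K,\Lambda/\gamma\}$ and $R=X-D$. We use the expansion
$$e^{-\lambda X}=\sum_{j\ge0}(-1)^j\int e^{-u_0D}Re^{-u_1D}\cdots Re^{-u_jD}\,du_1\cdots du_j.\tag{A.5}$$
The integral is over $u_i\ge0$ with $u_0+\dots+u_j=\lambda$, a region of volume $\lambda^j/j!$.

Now give $X_{\mathsf{pq}}$ the weight $\mathbf 1[\mathsf p=\mathsf a^1]+\mathbf 1[\mathsf q=\mathsf c^1]$. By (i) and (ii), each term raises $\nu$ by at most its weight. Apply (A.5) to $e_a$, and expand each $R$ into its terms. A word of length $j$ and total weight $w$ visits only sets with $|S|\le2j$ and $\nu(S)\le w$. By (A.4), its exponentials contribute a factor at most $e^{\lambda w+5\lambda\sqrt j}$.

We absorb $e^{\lambda w}$ by multiplying $\omega_{\mathsf a^1}$ and $\omega_{\mathsf c^1}$ by $e^\lambda$. Take $n=2j$ in Lemma A.1, and recall that $e^{2\lambda}\le K^{1-\gamma}$. The types $\mathsf a^0,\mathsf a^1,\mathsf c^1$ then have $\omega^2\lesssim\varepsilon(1+jK^{-\gamma})$, and every type has $\omega^2\lesssim(P+j)/\varepsilon$. So the sum $W_j$ of the weighted bounds for the terms of $R$ satisfies
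$$W_j^2\lesssim(1+jK^{-\gamma})(P+j)\le(P^{-1}+K^{-\gamma})(P+j)^2.$$
Since $\lambda\lesssim\min\{P^{1/3},\ln K\}$, we have $\lambda W_j\le\tau^2(P+j)$ for some $\tau=o(1)$ that does not depend on $j$.

Using $y^j/j!\le e^y$ and $5\lambda\sqrt j\le j+7\lambda^2$, we obtain
$$\|e^{-\lambda X}e_a\|\le\sum_{j\ge0}\frac{(\tau^2(P+j))^j}{j!}e^{5\lambda\sqrt j}\le e^{\tau P+7\lambda^2}\sum_{j\ge0}(\tau e^{1+\tau})^j=e^{o(P)}.\tag{A.6}$$
Thus $\mathbb E\operatorname{tr}e^{-2\lambda X}\le ke^{o(P)}$. The trace exponential is convex, so (A.1) and Markov's inequality give
$$\Pr\big[\kappa^2\lambda_{\min}(Z(V))\le-(1+\gamma)P/(2\lambda)\big]\le\delta e^{-\gamma P+o(P)}\le\delta/4.$$
Finally, $P/(2\lambda)=\max\{\theta,\gamma\}L/(1-\gamma)$. □

## B Proof of Theorem 3: Upper Bound for Small Input Dimension

Assume (4.1), and recall that now $\Lambda\sim\ln P$. Put $t_0=\lceil e^{2/\gamma^2}\rceil$ and $r_0=\lceil\gamma L/t_0\rceil$. Let $\mathcal G$ be the event that $|I_i\cap I_j|<r_0$ for all $i\ne j$.

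Since $s\rho=o(1)$, a given pair violates this condition with probability at most $\binom s{r_0}\rho^{r_0}\le1/r_0!$. We have $\ln r_0!\gtrsim P$ and $\ln d=o(P)$. Hence $\Pr[\mathcal G]=1-o(1)$.

Fix a unit vector $x$ and the signs $\sigma$, and let $y=\operatorname{diag}(\sigma)x$. Order its coordinates by decreasing absolute value, padding with zeros if necessary. Hardy's inequality gives $\sum_t(\|y_{[t]}\|_1/t)^2\le4$. By Cauchy-Schwarz,
$$\sum_t\frac1t\,\|y_{[t]}\|_1\,|y_{t+1}|\le2.$$
So some $t\le t_0$ has $\|y_{[t]}\|_1|y_{t+1}|\le\gamma^2$, and hence also $y_{t+1}^2\le\gamma^2$. Let $y'$ agree with $y$ on $[t]$ and vanish elsewhere. On $\mathcal G$,
$$|Z(y')|\le r_0\|y'\|_1^2\le r_0t_0\le2\gamma L.$$

Next consider $X^\circ=X(y)-X(y')$. By (A.3) and the choice of $t$, its $\mathsf{nn}$ part at $S$ is at least $-3\gamma^2|S|$. By Lemma A.1, its remaining part has norm $\lesssim(P+j)/\sqrt P$ on functions of degree at most $2j$.

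Apply (A.5) to $X^\circ$ and the constant function $1$, with $2\lambda=\Lambda/\gamma$. In the $j$-th term the exponentials contribute at most $e^{3\gamma\Lambda j}$. That term therefore has norm at most $(\tau^2(P+j))^j/j!$, where $\tau^2\lesssim\lambda e^{3\gamma\Lambda}/\sqrt P=o(1)$. Summing as in (A.6) gives $\mathbb Ee^{-2\lambda X^\circ}\le e^{o(P)}$.

The conditional expectation of $X^\circ$ given the supports is $\kappa^2(Z(y)-Z(y'))$. By Jensen's and Markov's inequalities,
$$\Pr[Z(y)-Z(y')<-2\gamma L]\le e^{-(2-o(1))P}\le\delta/4.$$
So the probability that $\mathcal G$ holds and $Z(y)<-4\gamma L$ is at most $\delta/4$.

Use this in place of Lemma 4.3. The probability that $\mathcal G$ holds and (4.3) fails with $\theta$ replaced by $0$ is then at most $3\delta/4$. The event $\mathcal G$ does not depend on $x$, so we may draw $A$ from $\mathcal A^{m,d,s}$ conditioned on $\mathcal G$. The failure probability is now at most $\delta$. Choosing $c$, $s$ and $m$ as in Section 4, with $\theta$ replaced by $0$, gives $m\le(1+O(\gamma))\Gamma(0)KL$. ∎

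## References

- [AGMS14] Z. Allen-Zhu, R. Gelashvili, S. Micali, N. Shavit. Johnson-Lindenstrauss compression with neuroscience-based constraints. arXiv:1411.5383. Shorter version in *PNAS* 111, 2014.
- [BGK18] M. Burr, S. Gao, F. Knoll. Optimal bounds for Johnson-Lindenstrauss transformations. arXiv:1803.05350.
- [DR98] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13, 1998.
- [GS12] S. Ganguli, H. Sompolinsky. Compressed sensing, sparsity, and dimensionality in neuronal information processing and data analysis. *Annual Review of Neuroscience* 35, 2012.
- [Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- [HKLNS23] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165.
- [Jag19] M. Jagadeesan. Simple analysis of sparse, sign-consistent JL. *RANDOM* 2019. arXiv:1708.02966.
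- [JL84] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
- [NN13] J. Nelson, H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC* 2013. arXiv:1211.0995.
- [NN14] J. Nelson, H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. *ICALP* 2014. arXiv:1308.3280.
- [Pin94] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics* 22, 1994. See Corollary 4.5 of arXiv:math/0701806.
- [Sko20] M. Skorski. Simple analysis of Johnson-Lindenstrauss transform under neuroscience constraints. arXiv:2008.08857.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
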